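# Some Limits of Doubly and Multiply Robust Inference on Individual Direct Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controlled direct effect can be estimated under any of four pairs of working models. This letter shows that the pairs differ in what they can establish about individual direct effects. For a binary outcome, we find the largest lower bound on the frequency of such effects that uniformly valid inference can reach, under each pair and each union of pairs. In particular, when all working models are correct, a quadruply robust test of full mediation has power only against a nonzero conditional controlled direct effect. Some doubly and triply robust tests also detect effects that cancel in every pretreatment stratum.

## 1 Introduction

Mediation studies often ask whether a treatment affects an outcome only through a given mediator. When the mediator-outcome relationship has posttreatment confounders, the usual evidence against such full mediation is a nonzero controlled direct effect (CDE; Robins and Greenland 1992; Pearl 2001). A zero CDE is inconclusive, since individual effects of opposite sign may cancel. The posttreatment confounders can sometimes expose this cancellation.

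Estimation of the CDE involves two outcome regressions and two propensity scores. Zhou (2020) lists four pairs of these functions, any one of which suffices, and gives doubly, triply, and quadruply robust estimators that are consistent under two, three, or all four of the pairs (see also Bang and Robins 2005; Rotnitzky et al. 2017). His triply and quadruply robust estimators are all locally efficient, so the added protection has no first-order cost when the models are correct. We ask whether it is also free when the aim is to show that direct effects exist.

Work on pretreatment covariates suggests that it should be. Kallus (2022) and Ji et al. (2023) obtain bounds on individual effects that remain valid when the outcome model is wrong and are sharp when it is right. Other work derives bounds from posttreatment variables (Miles et al. 2017; Dawid et al. 2019; Qi and Xiong 2026) or tests full mediation under other causal assumptions (Kwon and Roth 2024; Huber et al. 2026). To our knowledge, the dependence of the attainable bound on the choice of trusted working models has not been determined.

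This letter shows that robustness has a cost here and computes it exactly. The four pairs lead to four bounds, which differ in general. We prove that no uniformly valid procedure can exceed the bound of its pair, and we construct a confidence bound that reaches the best possible limit in each of the fifteen unions of pairs. The proofs adapt the randomization argument of Robins and Ritov (1997; see also Barber 2020) and the neighborhood construction of Donoho (1988).

## 2 Notation, Assumptions, and Identification

We observe $n$ independent copies of $O=(X,A,Z,M,Y)\sim P$. The treatment $A$ and the outcome $Y$ are binary, and the mediator $M$ has $J$ levels. The pretreatment confounders $X$ and posttreatment confounders $Z$ take values in compact Euclidean sets $\mathcal X$ and $\mathcal Z$. The set $\mathcal Z$ may be finite.

Let $Z_a$ be the potential value of $Z$ under treatment $a$, and let $Y_a=(Y(a,m))_m$ collect the potential outcomes at the $J$ mediator levels. With $\|\cdot\|$ the $\ell_1$ norm, our estimand is
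$$
\theta=\mathbb E\|Y_1-Y_0\|=\sum_m\Pr[Y(1,m)\neq Y(0,m)].
$$
Full mediation is the hypothesis $\theta=0$. We maintain two assumptions:

1. structural equations: $A=f_A(X,\xi_A)$, $Z=f_Z(X,A,\xi_Z)$, $M=f_M(X,A,Z,\xi_M)$, and $Y=f_Y(X,A,Z,M,\xi_Y)$, where $X,\xi_A,\xi_Z,\xi_M,\xi_Y$ are independent;
2. positivity: for some $\epsilon>0$, $\Pr[A=a|X]\ge\epsilon$ and $\Pr[M=m|X,A,Z]\ge\epsilon$ almost surely, for all $a,m$.

Thus $Z_a=f_Z(X,a,\xi_Z)$ and $Y(a,m)=f_Y(X,a,Z_a,m,\xi_Y)$. We call such a system a *causal law* $Q$. Assumption 1 implies the consistency and sequential ignorability assumed by Zhou (2020), so our impossibility results hold under his assumptions as well.

The nuisance functions are
$$
\begin{aligned}
\mu_{am}(x,z)&=\mathbb E[Y|x,a,z,m], & \pi_A(a|x)&=\Pr[A=a|x],\\
\nu_{am}(x)&=\textstyle\int\mu_{am}(x,z)\,dP(z|x,a), & \pi_M(m|x,a,z)&=\Pr[M=m|x,a,z].
\end{aligned}
$$
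We write $\mu_a$ and $\nu_a$ for the corresponding $J$-vectors, so that $\nu_1(x)-\nu_0(x)$ lists the conditional CDEs. The law of $(X,Z_a)$ is identified as $dG_a=dP(z|x,a)\,dP(x)$. Although $\theta$ is not identified, it has the sharp lower bound
$$
\theta_1(P)=\inf\big\{\mathbb E\|\mu_1(X,Z_1)-\mu_0(X,Z_0)\| : (X,Z_a)\sim G_a\big\}.\tag{1}
$$
Here and below, infima run over joint laws of the displayed variables, and constraints hold for $a=0,1$. Equation (1) is a coupling bound of a familiar kind (compare Miles et al. 2017; Qi and Xiong 2026).

A *working model* for a nuisance function is a set of continuous functions that is compact in the supremum norm. Examples are a logistic model with continuous regressors and coefficients in a compact set, a Hölder ball, and a single known function. Following Zhou (2020), we consider four sets of observed laws satisfying positivity:

- $\mathcal P_1$: the models for $\mu$ and $\pi_A$ are correct;
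- $\mathcal P_2$: the models for $\mu$ and $\nu$ are correct;
- $\mathcal P_3$: the models for $\pi_M$ and $\pi_A$ are correct;
- $\mathcal P_4$: the models for $\pi_M$ and $\nu$ are correct.

We evaluate performance at *nondegenerate* laws. These are laws for which $X$ has no atoms and, for some $c>0$,
$$
\pi_A\ge c,\qquad \pi_M\ge c,\qquad c\le\mu_{am}\le1-c,\qquad c\le p_a(z|x)\le 1/c,
$$
where $p_a(z|x)$ is the density of $Z$ given $X=x$ and $A=a$ with respect to a probability measure $\lambda$ with support $\mathcal Z$.

## 3 Four Lower Bounds

Under assumptions 1-2, each nuisance function enters one restriction on the observed and potential variables:
$$
\mathbb E[Y_a|X,A,M,Z_0,Z_1]=\mu_a(X,Z_a),\tag{2}
$$
$$
\mathbb E[Y_a|X,A]=\nu_a(X),\tag{3}
$$
$$
\Pr[A=a|X,Z_0,Z_1,Y_0,Y_1]=\pi_A(a|X),\tag{4}
$$
$$
\Pr[M=m|X,A,Z_0,Z_1,Y_0,Y_1]=\pi_M(m|X,A,Z).\tag{5}
$$
The bound $\theta_1$ uses only (2) and (4), which correspond to $\mathcal P_1$. The pairs corresponding to $\mathcal P_2$, $\mathcal P_3$, and $\mathcal P_4$ give
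$$
\begin{aligned}
\theta_2(P)&=\inf\big\{\mathbb E\|\mu_1(X,Z_1)-\mu_0(X,Z_0)\| : (X,A,Z_A)\sim P,\ \mathbb E[\mu_a(X,Z_a)|X,A]=\nu_a(X)\big\},\\
\theta_3(P)&=\inf\big\{\mathbb E\|Y_1-Y_0\| : (X,Z_a)\sim G_a,\ \mathbb E[Y_a|X,Z_a]=\mu_a(X,Z_a)\big\},\\
\theta_4(P)&=\mathbb E\|\nu_1(X)-\nu_0(X)\|,
\end{aligned}
$$
where $Z_a\in\mathcal Z$ and $Y_a\in\{0,1\}^J$. We use $\theta_2$ only at nondegenerate laws for which $\mu$ has a continuous version, and we compute it with that version.

**Proposition 1.** *Under assumptions 1-2,*

1. *$\theta_1(P)$ is the infimum of $\theta(Q)$ over causal laws $Q$ with observed law $P$.*
2. *$\theta_4\le\theta_2\le\theta_1$ and $\theta_4\le\theta_3\le\theta_1$. All four are equal if $\mu$ does not depend on $z$.*
3. *If $M\in\{0,1\}$, then*
$$
\theta_3=\mathbb E\max\big\{\|\nu_1(X)-\nu_0(X)\|,\ \underline d_1(X)-\overline d_0(X),\ \underline d_0(X)-\overline d_1(X)\big\},\tag{6}
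$$
*where $\underline d_a(x)=\mathbb E\big[|\mu_{a1}-\mu_{a0}|\,\big|\,x,a\big]$ and $\overline d_a(x)=1-\mathbb E\big[|\mu_{a1}+\mu_{a0}-1|\,\big|\,x,a\big]$.*

To interpret (6), note that $[\underline d_a,\overline d_a]$ contains the share of units whose outcome responds to the mediator under treatment $a$. Under full mediation this share is the same in both arms, so the two intervals must overlap.

The overlap conditions are the Bell inequalities of Clauser et al. (1969), with $A$ and $M$ as the settings and $Z$ and $Y$ as the readings. Without $X$ and with binary $Z$, (6) is essentially the contextuality criterion of Kujala et al. (2015); see also Pironio (2014), Chaves et al. (2015), and, for the link to potential outcomes, Robins et al. (2015). Our contribution is the statistical role of the four bounds, given in the next two sections.

## 4 Limits of Uniformly Valid Inference

Let $\mathcal Q_j(\epsilon)$ be the set of causal laws that satisfy positivity with constant $\epsilon$ and have observed law in $\mathcal P_j$. A lower confidence bound $T_n$ is *uniformly valid in $\mathcal P_j$* if, for every $\epsilon>0$,
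$$
\limsup_{n\to\infty}\ \sup_{Q\in\mathcal Q_j(\epsilon)}\Pr\nolimits_Q[T_n>\theta(Q)]\le\alpha .
$$
As in Robins and Ritov (1997), this requires that the sample size needed for coverage not depend on the complexity of the unmodeled functions.

**Proposition 2.** *Let $P\in\mathcal P_j$ be nondegenerate and let $\eta>0$. There is an $\epsilon>0$ such that the following hold for every $n$.*

1. *Every statistic $T$ satisfies*
$$
\Pr\nolimits_P[T>\theta_j(P)+\eta]\le\sup_{Q\in\mathcal Q_j(\epsilon)}\Pr\nolimits_Q[T>\theta(Q)].
$$
2. *If $j\in\{3,4\}$ and $\theta_j(P)=0$, the power of every test at $P$ is at most its size over $\{Q\in\mathcal Q_j(\epsilon):\theta(Q)=0\}$.*

*One may take $\epsilon=c$ for $j=1,3$ and $\epsilon=c^4/2$ for $j=4$.*

The reason is that an unmodeled function can vary so rapidly in $x$ that a sample of size $n$ cannot distinguish this variation from dependence on an unrecorded variable $U$. A correct working model prevents this only for its own function. In $\mathcal P_3$, the apparent $U$ may confound $Z$ and $Y$. In $\mathcal P_2$ it may confound $A$ and $Z$, and in $\mathcal P_4$ it may confound $A$, $Z$, and $Y$, provided in both cases that it leaves $\nu$ unchanged. None of these changes affects the CDE, but each can lower $\theta$.

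Two consequences stand out. First, consider a sequentially randomized experiment, in which $\pi_A$ and $\pi_M$ are known. If $\theta_3<\theta_1$, no procedure is both uniformly valid under the design and sharp under a correct outcome model. The guarantee of Ji et al. (2023) therefore does not extend to posttreatment covariates under assumption 1.

Second, a test that is valid throughout $\mathcal P_4$ has no power beyond its size at nondegenerate laws in $\mathcal P_4$ whose conditional CDEs vanish. This is so even if $\pi_M$ and $\nu$ are known exactly. Appendix B extends this statement to real-valued outcomes, where such a test also misses direct effects on the outcome variance.

For $j=2,4$, the laws used in the proof have less treatment overlap than $P$, although the amount does not shrink with $n$. An investigator who can confine $\pi_A$ to a narrow range works in a smaller model, to which these two limits need not apply.

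## 5 Doubly and Multiply Robust Confidence Bounds

For a nonempty $S\subseteq\{1,2,3,4\}$, let $\mathcal P_S=\bigcup_{j\in S}\mathcal P_j$. Let $h_1,h_2,\dots$ be dense among the continuous functions of $O$ bounded by one in absolute value, and put
$$
\operatorname{dist}(P,P')^2=\sum_{k\ge1}2^{-k}(Ph_k-P'h_k)^2.
$$
With $\mathbb P_n$ the empirical distribution, define
$$
\hat\theta_S=\inf\big\{\theta_1(P'):P'\in\mathcal P_S,\ \operatorname{dist}(P',\mathbb P_n)<\alpha^{-1/2}n^{-1/4}\big\},
$$
and set $\hat\theta_S=0$ if no such $P'$ exists.

**Proposition 3.** *Under assumptions 1-2,*

1. *$\Pr_Q[\hat\theta_S>\theta(Q)]\le\alpha/\sqrt n$ for every $n$ and every causal law $Q$ with observed law in $\mathcal P_S$.*
2. *At every nondegenerate $P\in\mathcal P_S$, $\hat\theta_S$ converges in probability to*
$$
\theta_S(P)=\min\{\theta_j(P):j\in S,\ P\in\mathcal P_j\}.
$$

By Proposition 2, no bound that is uniformly valid in every $\mathcal P_j$, $j\in S$, has a larger probability limit. The minimum omits submodels that exclude $P$ because the data eventually refute them.

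Suppose all four working models are correct, which is the setting of local efficiency. Then triple robustness over $\mathcal P_1\cup\mathcal P_2\cup\mathcal P_3$ permits the limit $\min(\theta_2,\theta_3)$, and adding $\mathcal P_4$ reduces it to $\theta_4$. Rejecting when $\hat\theta_S>0$ gives a test of full mediation. Together with Proposition 2, this shows that a quadruply robust test can be consistent at such a nondegenerate law if and only if some conditional CDE is nonzero with positive probability.

The statistic $\hat\theta_S$ establishes attainability; we claim neither a rate of convergence nor an efficient algorithm for it. For $\theta_4$, and for $\theta_3$ with a binary mediator, simpler bounds follow from the duality approach of Ji et al. (2023). If $b$, $s$, and $t$ have entries in $[-1,1]$ and $a'=1-a$, then $\|Y_1-Y_0\|$ is at least each of
$$
b(X)^\top(Y_1-Y_0),\tag{7}
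$$
$$
s(X,Z_a)\{Y(a,1)-Y(a,0)\}+t(X,Z_{a'})\{Y(a',1)+Y(a',0)-1\}-1.\tag{8}
$$
Indeed, (8) is at most $D_a-D_{a'}$, where $D_a=\mathbb I(Y(a,1)\ne Y(a,0))$.

For fixed $b$, the mean of (7) is a sum of CDEs for the outcomes $b_m(X)Y$. Both of their outcome regressions are known transformations of $\mu$ and $\nu$, so Zhou's quadruply robust estimator applies. The choice $b=\operatorname{sign}(\nu_1-\nu_0)$ gives $\theta_4$.

In (8) the coefficients depend on $Z$. The regression of the transformed outcome on $(X,Z)$ is still determined by $\mu$, but its regression on $X$ is no longer determined by $\nu$. The applicable estimator is Zhou's $\hat\psi^{\mathrm{dr}_3}$, which is doubly robust over $\mathcal P_1\cup\mathcal P_3$. Choosing the best signs, and the best of (7) and the two versions of (8) at each $x$, gives exactly (6).

## 6 Two Examples

Let $X$ be uniform on $[0,1]$ and independent of the other variables. Let $A$ and $M$ be assigned by fair coins, let all four working models be correct, and fix $0<\rho<1$. In both examples $\nu_{am}=1/2$, so every conditional CDE is zero and $\theta_4=0$.

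In Example I, $Z$ is a fair coin in each arm and $\mu_{am}=\{1+\rho(-1)^{Z+am}\}/2$. This is a noisy version of the distribution of Popescu and Rohrlich (1994). For all $z,z'$, the vectors $\mu_1(z)$ and $\mu_0(z')$ differ in exactly one coordinate, by $\rho$. Hence $\theta_1=\theta_2=\rho$, and at least a share $\rho$ of units have a direct effect. Equation (6) gives $\theta_3=(2\rho-1)_+$.

In Example II, $Z=(V_0,V_1)$ is a pair of fair coins that disagree with probability $(1-\rho)/2$ when $A=0$ and $(1+\rho)/2$ when $A=1$. Let $\mu_{am}=\{1+\rho(-1)^{V_m}\}/2$. Transporting one law of $Z$ to the other requires flipping one coin for a share $\rho$ of units, so $\theta_1=\rho^2$. The choice $Z_0=Z_1=Z$ shows that $\theta_2=0$, and (6) gives $\theta_3=(\rho^2+\rho-1)_+$.

Table 1 reports the limits for $\rho=0.8$. The examples show that $\theta_2$ and $\theta_3$ are not ordered and that each inequality in Proposition 1 can be strict. In Example I, at least 80% of units have a direct effect, yet no quadruply robust test has power exceeding its size at any sample size.

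**Table 1.** Best attainable limit of a lower confidence bound for $\theta$ when all working models are correct.

| Submodels $S$ | Estimators in Zhou (2020) with this robustness | Limit | Example I | Example II |
|---|---|---|---|---|
| $\{1\}$ | imputation-then-weighting | $\theta_1$ | 0.80 | 0.64 |
| $\{2\}$, $\{1,2\}$ | pure imputation, $\mathrm{dr}_1$ | $\theta_2$ | 0.80 | 0 |
| $\{3\}$, $\{1,3\}$ | pure weighting, $\mathrm{dr}_3$ | $\theta_3$ | 0.60 | 0.44 |
| $\{2,3\}$, $\{1,2,3\}$ | $\mathrm{tr}_1$ | $\min(\theta_2,\theta_3)$ | 0.60 | 0 |
| any $S$ containing 4 | weighting-then-imputation, $\mathrm{dr}_2$, $\mathrm{dr}_4$, $\mathrm{tr}_2$, $\mathrm{qr}$ | $\theta_4$ | 0 | 0 |

## Appendix A. Proof of Proposition 1

Restrictions (2)-(5) follow from the independence of the errors. By positivity, they hold for any versions of the observed nuisance functions.

*Part 1.* By (4), $(X,Z_a)\sim G_a$. By (2) and Jensen's inequality,
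$$
\theta(Q)\ge\mathbb E\|\mu_1(X,Z_1)-\mu_0(X,Z_0)\|\ge\theta_1(P).
$$
Conversely, take any law feasible in (1), and let $\xi_Z$ generate $(Z_0,Z_1)$ from it given $X$. Generate $A$ and $M$ from $\pi_A$ and $\pi_M$. With $\xi_Y$ uniform on $[0,1]$, put
$$
f_Y(x,a,z,m,\xi_Y)=\mathbb I\big(\xi_Y\le\mu_{am}(x,z)\big).\tag{9}
$$
The observed law is $P$, and $\mathbb E\big[\|Y_1-Y_0\|\,\big|\,X,Z_0,Z_1\big]=\|\mu_1(X,Z_1)-\mu_0(X,Z_0)\|$.

*Part 2.* The law just constructed is feasible for $\theta_2$ and $\theta_3$ with the same objective value, so both are at most $\theta_1$. Jensen's inequality given $X$ shows that both are at least $\theta_4$. If $\mu$ does not depend on $z$, then $\mu_a=\nu_a$ and $\theta_1=\theta_4$.

*Part 3.* Two binary variables with means $p$ and $q$ can disagree with any probability in $[\,|p-q|,\,1-|p+q-1|\,]$, and with no other. Apply this given $(X,Z_a)$. The feasible values of $d_a(x)=\mathbb E[D_a|X=x]$ are then exactly $[\underline d_a(x),\overline d_a(x)]$, with intermediate values obtained by mixing the two extreme couplings.

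The pair $(\nu_a,d_a)$ determines the law of $Y_a$ given $X$. Any coupling of the two laws is feasible, since $Z_a$ can afterwards be drawn given $(X,Y_a)$. By Kantorovich duality, the least value of $\mathbb E[\|Y_1-Y_0\|\,|X]$ is the maximum of $\mathbb E[f(Y_1)-f(Y_0)|X]$ over functions $f$ on $\{0,1\}^2$ that vanish at $(0,0)$ and change by at most one along each side of the square.

At a vertex of this polytope, three sides have increments $\pm1$. The fourth increment is then an odd integer, hence also $\pm1$. The vertices are therefore the six functions $\pm y\pm y'$ and $\pm\mathbb I(y\ne y')$, and the least value is
$$
\max\{\|\nu_1-\nu_0\|,\ |d_1-d_0|\}.
$$
Minimizing over $d_0$ and $d_1$ gives the integrand in (6). Solutions of these finite linear programs can be chosen measurably in $x$. ∎

## Appendix B. Proof of Proposition 2

Discard a null set of $x$ and choose versions for which the nondegeneracy bounds hold everywhere. When $\mu$, $\pi_A$, or $\pi_M$ is among the two functions named in $\mathcal P_j$, we use the version in its working model. That version satisfies the bounds by continuity and the full support of $\lambda$.

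A *mixture representation* of $P$ consists of a finite-valued variable $U$, with probabilities $w_u(x)$ given $X=x$, and one system of structural equations for each $u$, such that:

- every system satisfies positivity with constant $\epsilon$;
- in every system, the two nuisance functions named in $\mathcal P_j$ equal those of $P$;
- drawing $X$ from $P$, drawing $U$ given $X$, and running system $U$ gives the observed law $P$.

Let $v(x,u)$ be $\mathbb E[\|Y_1-Y_0\|\,|X=x]$ in system $u$. We call $\bar\theta=\mathbb E[v(X,U)]$ the *value* of the representation.

**Lemma 1.** *If $P$ has a mixture representation with value $\bar\theta$, then part 1 of Proposition 2 holds with $\bar\theta$ in place of $\theta_j(P)$, for every $\eta>0$. If $\bar\theta=0$, the conclusion of part 2 holds.*

*Proof.* Since $X$ has no atoms, we can partition $\mathcal X$ into $N$ cells of probability $1/N$. Attach independent uniform variables $\omega=(\omega_1,\dots,\omega_N)$ to the cells. For $x$ in cell $k$, let $u_\omega(x)$ be the $\omega_k$-quantile of $(w_u(x))_u$, for a fixed ordering of the values of $U$. Let $Q_\omega$ run system $u_\omega(x)$ at $x$. For fixed $\omega$, $Q_\omega$ satisfies assumption 1 and belongs to $\mathcal Q_j(\epsilon)$.

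Now draw $\omega$, and then draw $n$ observations from $Q_\omega$. The covariates $X_1,\dots,X_n$ are independent of $\omega$, and they lie in distinct cells with probability at least $1-n^2/N$. Given such covariates, the $u_\omega(X_i)$ are independent with probabilities $w_u(X_i)$, so the sample has the same conditional law as under $P$. The law of the sample is thus within $n^2/N$ of $P^n$ in total variation.

Moreover, $\theta(Q_\omega)$ has mean $\bar\theta$ and is a sum of $N$ independent terms in $[0,J/N]$. Chebyshev's inequality gives
$$
\Pr\nolimits_P[T>\bar\theta+\eta]\le\frac{n^2}{N}+\frac{J^2}{N\eta^2}+\sup_{Q\in\mathcal Q_j(\epsilon)}\Pr\nolimits_Q[T>\theta(Q)].
$$
Let $N\to\infty$. If $\bar\theta=0$, then $\theta(Q_\omega)=0$ almost surely, and the total variation bound gives the second claim. ∎

It remains to construct representations with value equal to $\theta_j(P)$ for $j=3,4$, and at most $\theta_j(P)+\eta/2$ for $j=1,2$. For $j=1$, Proposition 1 supplies one with constant $U$ and $\epsilon=c$.

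**Submodel $\mathcal P_3$.** The constraints defining $\theta_3$ fix the law of $(X,Z_a,Y(a,m))$ for each $a,m$. The feasible set is therefore weakly compact, and the infimum is attained. Take a minimizer and let $U=(Y_0,Y_1)$.

In system $u$, generate $A$ from $\pi_A$, generate $(Z_0,Z_1)$ from its law given $X$ and $U=u$, and generate $M$ from $\pi_M$. Let $Y$ be the $(A,M)$ entry of $u$. In the mixture, $A$ is independent of $(Z_0,Z_1,U)$ given $X$, and $M$ is independent of $U$ given $(X,A,Z)$. The constraints then imply that the observed law is $P$. The value is $\theta_3(P)$, and $\epsilon=c$.

**A common construction for $\mathcal P_2$ and $\mathcal P_4$.** Fix $x$. Encode a density $p$ for $Z$ and regressions $(\mu_m)_m$ by the array
$$
K(z,m,y)=p(z)\,\mu_m(z)^y\{1-\mu_m(z)\}^{1-y}.
$$
An array has this form exactly when it is nonnegative and $\sum_yK(z,m,y)$ is free of $m$ and integrates to one. Call the vector $\big(\int K(z,m,1)\,d\lambda(z)\big)_m$ its mean. The observed array $K_a$ of arm $a$ has mean $\nu_a(x)$ and entries at least $c^2$.

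For $0<\delta<1/2$, let $U\in\{0,1\}$ be a copy of $A$ that is flipped independently with probability $\delta$. This defines $w_u(x)$ and the treatment probabilities in system $u$, which satisfy
$$
\Pr[A=a|x,u]\ge\Pr[A=a,U=u|x]\ge c\delta.
$$
In both systems, generate $M$ from $\pi_M$. If arm $a$ of system $u$ has array $K_a^u$, the mixture has observed law $P$ whenever
$$
(1-\delta)K_a^a+\delta K_a^{1-a}=K_a,\qquad a=0,1.\tag{10}
$$

**Submodel $\mathcal P_4$.** For each $m$, take the $2\times2$ Markov matrix that carries Bernoulli$(\nu_{am})$ to Bernoulli$(\nu_{1-a,m})$ by moving mass in one direction only. Let $\Gamma_a$ apply these matrices to the argument $y$ of an array. This linear map preserves $\sum_yK$ and does not increase the norm $|K|=\sup_{z,m}\sum_y|K(z,m,y)|$. It sends normalized arrays with mean $\nu_a$ to arrays with mean $\nu_{1-a}$.

We set $K^a_{1-a}=\Gamma_aK^a_a$. Equation (10) becomes
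$$
K_a^a=\frac{K_a-\delta\,\Gamma_{1-a}K_{1-a}^{1-a}}{1-\delta},\qquad a=0,1.\tag{11}
$$
The right side is a contraction in the pair $(K_0^0,K_1^1)$, with factor $\delta/(1-\delta)$. Iterate it from $(K_0,K_1)$. Each step preserves the normalization, the freedom of $\sum_yK$ from $m$, and the means $(\nu_0,\nu_1)$. The limit has these properties and is measurable in $x$.

Since $|K_a|\le1/c$, equation (11) gives $\max_a|K_a^a|\le1/\{c(1-2\delta)\}$. Take $\delta=c^3/2$. As $c\le1/2$, the term subtracted in (11) is at most $c^2$ in every entry, so the solution is nonnegative.

In system $u$, the two arms share a density for $Z$. Take $Z_0=Z_1$ and generate outcomes by (9), using the regressions of that system. For each $m$, the difference between the two arms' regressions has the same sign at every $z$. Hence $v(x,u)=\|\nu_1(x)-\nu_0(x)\|$. Both systems have the $\pi_M$ and $\nu$ of $P$, the value is $\theta_4(P)$, and $\epsilon=c\delta=c^4/2$.

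**Submodel $\mathcal P_2$.** Take a law feasible for $\theta_2$ with objective at most $\theta_2(P)+\eta/6$. For each $a$, we first modify $Z_a$ on the event $A=1-a$ so that its conditional density is bounded and the mean constraint still holds.

For $r>0$, partition $\mathcal Z$ into finitely many Borel cells of diameter at most $r$ and positive $\lambda$-measure. The Voronoi cells of a maximal $r/2$-separated set will do. On $A=1-a$, redraw $Z_a$ from $\lambda$ conditioned on its cell. The resulting density $q(z|x)$ is bounded uniformly in $(x,z)$. By uniform continuity of $\mu_a$, the change in the objective and the error
$$
\Delta(x)=\int\mu_a(x,z)q(z|x)\,d\lambda(z)-\nu_a(x)
$$
both tend to zero as $r\to0$.

Let $\Sigma(x)$ be the covariance matrix of $\mu_a(x,Z)$ under $p_a(\cdot|x)$. A vector in its null space is orthogonal to $\mu_a(x,z)-\nu_a(x)$ for almost every $z$, and hence for every $z$, by continuity and full support. It is therefore orthogonal to $\Delta(x)$, so $\Delta(x)$ lies in the range of $\Sigma(x)$. With $\Sigma^+$ the pseudoinverse, put
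$$
g(x,z)=\Delta(x)^\top\Sigma(x)^+\{\mu_a(x,z)-\nu_a(x)\}.
$$
Then $\int g\,p_a\,d\lambda=0$ and $\int\mu_a\,g\,p_a\,d\lambda=\Delta$.

Fix $0<\tau<1$ and let $B=\{x:\sup_z|g(x,z)|\le\tau\}$. Since $\Sigma(x)$ does not depend on $r$, we have $\Pr[X\in B]\to1$ as $r\to0$. Define
$$
p_a'=(1-\tau)q+\{\tau-(1-\tau)g\}\,p_a\quad\text{on }B,\qquad p_a'=p_a\quad\text{off }B.
$$
This is a uniformly bounded density under which $\mu_a$ has mean exactly $\nu_a$. On $B$ its second term is nonnegative, so a draw from $q$ can be turned into a draw from $p_a'$ by replacing it with probability $\tau$. The objective rises by at most $J\tau+J\Pr[X\notin B]$.

Choosing $\tau$ and then $r$ small, and doing this for both arms, we obtain a feasible law with objective at most $\theta_2(P)+\eta/3$. Given $X=x$ and $A=a$, it couples $p_a$ with $p'_{1-a}$. Let $v'(x,a)$ be the cost of this coupling.

Now let every array $K_a^u$ use the observed regression $\mu_a$. Give $K_a^{1-a}$ the density $p_a'$, and give $K_a^a$ the density $(p_a-\delta p_a')/(1-\delta)$. The latter is nonnegative for all small $\delta$, because $p_a\ge c$ and $p_a'$ is bounded. Equation (10) holds, and both systems have the $\mu$ and $\nu$ of $P$.

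The density of $K_a^a$ is within $\delta$ of $p_a$ in total variation. In system $a$ we can therefore couple $(Z_0,Z_1)$ and use (9) to obtain $v(x,a)\le v'(x,a)+J\delta$. Since $\Pr[U\ne A]=\delta$,
$$
\bar\theta\le\mathbb E[v'(X,A)]+2J\delta\le\theta_2(P)+\eta/2
$$
for small $\delta$. Here $\epsilon=c\delta$ does not depend on $n$. ∎

**Real-valued outcomes.** Let $Y$ be real and integrable, and let $K_a(z,m,y)=p(z|x,a)\,p(y|x,a,z,m)$. Suppose that $P\in\mathcal P_4$, $X$ has no atoms, $\pi_A,\pi_M\ge c$, $\nu_0=\nu_1$, and $cK_0\le K_1\le K_0/c$. Take $\Gamma_a$ to be the identity and $\delta=c/3$. Then (11) has the nonnegative solution
$$
K_a^a=\frac{(1-\delta)K_a-\delta K_{1-a}}{1-2\delta},
$$
whose outcome means are $\nu_a$. In each system the equations for $Z$ and $Y$ can ignore $A$, so $\bar\theta=0$. The second claim of Lemma 1 does not use that $Y$ is binary. Hence part 2 of Proposition 2 holds for $j=4$, with $\epsilon=c^2/3$.

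## Appendix C. Proof of Proposition 3

**Lemma 2.** *Let $Q_k$ be causal laws whose observed laws belong to $\mathcal P_j$ and converge weakly to a nondegenerate $P$. Then $P\in\mathcal P_j$ and $\liminf_k\theta(Q_k)\ge\theta_j(P)$.*

*Proof.* The vector $W=(X,A,M,Z_0,Z_1,Y_0,Y_1)$ takes values in a compact space. Pass to a subsequence along which $\theta(Q_k)$ tends to its lower limit, the law of $W$ converges weakly to some $R$, and the two correctly modeled nuisance functions converge uniformly. Their limits, which we mark with a star, lie in the working models.

Both $O$ and $\|Y_1-Y_0\|$ are continuous functions of $W$. Thus $O\sim P$ under $R$, and $\theta(Q_k)\to\mathbb E_R\|Y_1-Y_0\|$.

Each of (2)-(5) says that a residual is orthogonal to all continuous functions of the conditioning variables. For the two modeled functions, these residuals are continuous and converge uniformly. The two corresponding restrictions therefore hold under $R$ with the starred functions. We treat the four cases in turn, using the positivity of $P$.

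For $j=1$, (2) and (4) show that $\mu^*$ and $\pi_A^*$ are versions of the nuisance functions of $P$. By (4), $(X,Z_a)\sim G_a$. By (2) and Jensen's inequality,
$$
\mathbb E_R\|Y_1-Y_0\|\ge\mathbb E_R\|\mu_1^*(X,Z_1)-\mu_0^*(X,Z_0)\|,\tag{12}
$$
and the right side is at least $\theta_1(P)$.

For $j=2$, (2) shows that $\mu^*$ is a continuous version of $\mu$. Such a version is unique on $\operatorname{supp}(X)\times\mathcal Z$. Restrictions (2) and (3) give $\mathbb E_R[\mu_a^*(X,Z_a)|X,A]=\nu_a^*(X)$, and taking $A=a$ shows that $\nu^*=\nu$ almost surely. Thus $R$ is feasible for $\theta_2$, and (12) again gives the bound.

For $j=3,4$, (5) shows that $\pi_M^*$ is a version of $\pi_M$ and that
$$
\mathbb E_R[Y_a|X,A=a,Z_a]=\mu_a(X,Z_a).\tag{13}
$$
If $j=3$, then (4) shows that $\pi_A^*=\pi_A$ almost surely, that $(X,Z_a)\sim G_a$, and that the condition $A=a$ can be dropped from (13). Thus $R$ is feasible for $\theta_3$.

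If $j=4$, then (3) and (13) give $\nu_a^*(X)=\mathbb E_R[Y_a|X,A=a]=\nu_a(X)$. By (3) again, $\mathbb E_R[Y_a|X]=\nu_a(X)$. Jensen's inequality gives $\mathbb E_R\|Y_1-Y_0\|\ge\theta_4(P)$. ∎

We now prove the proposition. The infimum defining $\hat\theta_S$ is below any given number on an open set of samples, so $\hat\theta_S$ is measurable. Let $r_n=\alpha^{-1/2}n^{-1/4}$. For every $P$, we have $\mathbb E[\operatorname{dist}(P,\mathbb P_n)^2]\le1/n$, and Markov's inequality gives
$$
\Pr\nolimits_P[\operatorname{dist}(P,\mathbb P_n)\ge r_n]\le\alpha/\sqrt n.\tag{14}
$$
Outside this event, a true law $P\in\mathcal P_S$ is among those over which the infimum is taken. Then $\hat\theta_S\le\theta_1(P)\le\theta(Q)$, which proves part 1.

For part 2, fix a nondegenerate $P\in\mathcal P_S$ and $\eta>0$. We claim that there is an $r>0$ such that
$$
P'\in\mathcal P_S\ \text{ and }\ \operatorname{dist}(P',P)<r\quad\Longrightarrow\quad\theta_1(P')\ge\theta_S(P)-\eta .
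$$
Otherwise, since $S$ is finite and $\operatorname{dist}$ metrizes weak convergence, some $\mathcal P_j$ with $j\in S$ would contain a sequence $P_k\to P$ with $\theta_1(P_k)<\theta_S(P)-\eta$. By Proposition 1, each $P_k$ would arise from a causal law with $\theta(Q_k)<\theta_S(P)-\eta$. Lemma 2 would then give $P\in\mathcal P_j$ and $\theta_j(P)\le\theta_S(P)-\eta$, contradicting the definition of $\theta_S(P)$.

Once $2r_n<r$, the claim and (14) yield $\Pr_P[\hat\theta_S<\theta_S(P)-\eta]\le\alpha/\sqrt n$. Finally, choose $j$ attaining the minimum in $\theta_S(P)$. Proposition 2 with $T=\hat\theta_S$, together with part 1, yields $\Pr_P[\hat\theta_S>\theta_S(P)+\eta]\le\alpha/\sqrt n$. Hence $\hat\theta_S\to\theta_S(P)$ in probability. ∎
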